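# A note on exact VC dimensions: Dudley's bound S(1,k) ≤ 2k+1 is attained for every k

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that the unions, intersections or products formed from a class of VC dimension 1 and a class of VC dimension $k$ can have VC dimension $2k+1$, for every $k$. Dudley proved that no larger value is possible, and that this one occurs for $k\le 3$. We also determine the worst effect of taking products with any fixed VC class. If that class has finite star number $s$, the largest dimension of its product with a class of dimension $k\ge s-1$ is exactly $k+s$. If its star number is infinite, the largest dimension is $(2+o(1))k$.

*AMS 2000 subject classifications:* Primary 60B99; secondary 05D05, 62G30.

*Keywords and phrases:* Vapnik–Chervonenkis class, combining classes, sharp inequality, star number, reflection.

## 1. Introduction and main results

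Consider a nonempty class $\mathcal C$ of subsets of a set $\mathcal X$. The class *picks out* a subset $Y$ of a finite set $F$ if $Y=C\cap F$ for some $C\in\mathcal C$, and it *shatters* $F$ if it picks out every subset. The supremum of the sizes of the shattered sets is the *VC dimension* $V(\mathcal C)$. We write $[n]=\{1,\dots,n\}$. By Sauer's lemma [11], a class of dimension at most $k$ picks out at most $\binom{n}{\le k}=\sum_{i\le k}\binom ni$ subsets of $n$ points. For two classes put

$$
\begin{aligned}
\mathcal C_1\sqcup\mathcal C_2&=\{C_1\cup C_2: C_i\in\mathcal C_i\},\\
\mathcal C_1\sqcap\mathcal C_2&=\{C_1\cap C_2: C_i\in\mathcal C_i\},\\
\mathcal C_1\boxtimes\mathcal C_2&=\{C_1\times C_2: C_i\in\mathcal C_i\}.
\end{aligned}
$$

Let $S(V_1,\dots,V_m)$ be the maximum of $V(\mathcal C_1\sqcup\dots\sqcup\mathcal C_m)$ over classes with $V(\mathcal C_i)\le V_i$. Dudley [3, Theorem 9.2.7] showed for two classes that $\sqcap$ and $\boxtimes$ give the same maximum, and he bounded it by counting. Van der Vaart and Wellner [12] made the counting bound explicit and extended it to $m$ classes. With

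$$
V=\sum_{i=1}^m V_i,\qquad p_i=V_i/V,\qquad H=\sum_{i=1}^m p_i\log(1/p_i),
$$

their Theorem 1.1 reads

$$
S(V_1,\dots,V_m)\le c_1V(H+\log c_2),\qquad c_1=\frac{e}{(e-1)\log 2},\quad c_2=\frac{e}{\log 2}. \tag{1.1}
$$

For many classes of a common dimension $d$ this has the order $dm\log m$ found in [1]. That order is attained for $d\ge5$ [5], and even by half-spaces [2].

Much less is known about exact values. The following result, recalled in [12], is due to Dudley [4, Theorem 4.27 and Proposition 4.38].

**Proposition 1.1.** *For all $k\ge1$, $S(1,k)\le 2k+1$. Equality holds for $k=1,2,3$.*

The cases $k\ge4$ appear to have remained open. Adding free points to the example for $k=3$ gives only $S(1,k)\ge k+4$, which does not decide whether a class of dimension one adds a constant to the dimension or multiplies it. Our main result settles all the remaining cases.

**Theorem 1.1.** *For every $k\ge1$,*

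$$
S(1,k)=2k+1 .
$$

*In fact there is an explicit class $\mathcal B_k$ of subsets of $[2k+1]$, with $V(\mathcal B_k)=k$, such that every subset of $[2k+1]$ either belongs to $\mathcal B_k$ or does so after one of its points is deleted.*

The construction also shows which classes can double the dimension. Call a finite set $F$ a *star* for a class $\mathcal D$ if $\mathcal D$ picks out $F$ and each of the sets $F\setminus\{x\}$, $x\in F$. Let $s(\mathcal D)$ be the supremum of the sizes of the stars. This is the star number of Hanneke and Yang [7], with the center fixed at the labeling by all ones. Clearly $s(\mathcal D)\ge V(\mathcal D)$. Define

$$
M_{\mathcal D}(k)=\sup\{V(\mathcal D\boxtimes\mathcal E): V(\mathcal E)\le k\},
$$

where $\mathcal E$ may be a class of subsets of any set.

**Theorem 1.2.** *Let $V(\mathcal D)\ge1$ and $s=s(\mathcal D)\le\infty$. For every $k\ge1$,*

$$
k+\min(s,k+1)\le M_{\mathcal D}(k)\le k+s. \tag{1.2}
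$$

*In particular $M_{\mathcal D}(k)=k+s$ whenever $k\ge s-1$. If $V(\mathcal D)=1$, the first inequality is an equality for every $k$.*

Thus a fixed VC class can behave in only two ways as $k$ grows, and its star number decides which.

**Corollary 1.1.** *Let $1\le V(\mathcal D)<\infty$. If $s(\mathcal D)$ is finite, then $M_{\mathcal D}(k)=k+s(\mathcal D)$ for all large $k$. Otherwise, as $k\to\infty$,*

$$
2k+1\le M_{\mathcal D}(k)\le 2k+O\big(\sqrt{k\log k}\big),
$$

*with a constant depending only on $V(\mathcal D)$.*

Examples 1.1 and 1.2 of [12] concern very unequal dimensions, for which $H$ is close to zero. There (1.1) gives the constant $c_1\log c_2\approx3.12$ in front of $V$. The true constant is 2.

**Corollary 1.2.** *Let $m\ge2$ and $V_1\ge\dots\ge V_m\ge1$. Then*

$$
\max(2V_1+1,\;2V-m)\le S(V_1,\dots,V_m)\le 2V\Big(1+H+\sqrt{H^2+2H}\Big). \tag{1.3}
$$

*Consequently $S(V_1,\dots,V_m)/V\to2$ as $H\to0$, uniformly in $m$.*

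We now describe the construction. For $X\subset[n]$, let $\varepsilon_i=1$ if $i\in X$ and $\varepsilon_i=-1$ otherwise. Let $\sigma(v)=1$ for $v\ge0$ and $\sigma(v)=-1$ for $v<0$. Define a walk $v_i=v_i(X)$ by

$$
v_0=0,\qquad v_i=v_{i-1}+\sigma(v_{i-1})\,\varepsilon_i,\qquad i=1,\dots,n. \tag{1.4}
$$

Its steps are $\pm1$, so $v_i$ has the parity of $i$. For $k\ge0$ set

$$
\mathcal B_k=\{X\subset[2k+1]: v_{2k+1}(X)<0\}. \tag{1.5}
$$

Two ingredients here are borrowed. Recursion (1.4) is the discrete form of Tanaka's equation $dv=\operatorname{sgn}(v)\,dB$, whose driving noise does not determine the signs of the excursions (see [10, Chapter IX]). The description of a class by a lattice path steered through an array of signs comes from the work of Ramírez Alfonsín [9] on Lawrence oriented matroids; see also [6]. In that setting the path is driven by products of consecutive signs, so changing one interior point disturbs two steps. In (1.4) each point drives a single step, and this is what allows an exact reflection.

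The first lemma bounds the VC dimension. It says that one can force the walk upwards by prescribing only some of the signs, chosen in advance.

**Lemma 1.1.** *For every $K\subset[n]$ there is a set $Y\subset K$ such that*

$$
X\cap K=Y\quad\Longrightarrow\quad v_n(X)\ge 2|K|-n .
$$

*Proof.* Let $u_0=0$ and $u_i=2|K\cap[i]|-i$. This is the walk that steps up on $K$ and down elsewhere. Put

$$
Y=\{i\in K:\sigma(u_{i-1})=1\}.
$$

Suppose $X\cap K=Y$, so that $\varepsilon_i=\sigma(u_{i-1})$ for $i\in K$. We show by induction that $v_i\ge u_i$. This holds for $i=0$. Assume it for $i-1$. Since $v_{i-1}$ and $u_{i-1}$ have the same parity, there are three cases.

- If $v_{i-1}\ge u_{i-1}+2$, then $v_i\ge u_{i-1}+1\ge u_i$.
- If $v_{i-1}=u_{i-1}$ and $i\notin K$, then $v_i\ge u_{i-1}-1=u_i$.
- If $v_{i-1}=u_{i-1}$ and $i\in K$, then $v_i=u_{i-1}+\sigma(u_{i-1})^2=u_i$.

Taking $i=n$ gives the claim. ∎

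The second lemma says that deleting a single point reflects the whole last excursion.

**Lemma 1.2.** *Suppose $X\subset[n]$ and $v_n(X)>0$. Let $t$ be the last index with $v_t(X)=0$. Then $t$ is even, $t+1\in X$, and*

$$
v_n(X\setminus\{t+1\})=-v_n(X).
$$

*If $t+2\le n$, then also $t+2\in X$.*

*Proof.* The index $t$ is even by parity, and $v_i>0$ for $t<i\le n$. Hence $v_{t+1}=1$, and $v_{t+2}=2$ if $t+2\le n$. Since $\sigma(0)=\sigma(1)=1$, these steps require $\varepsilon_{t+1}=1$ and $\varepsilon_{t+2}=1$, respectively.

Let $v'$ be the walk of $X\setminus\{t+1\}$. It agrees with $v$ up to time $t$, and $v'_{t+1}=-1=-v_{t+1}$. Suppose $v'_i=-v_i$ for some $i$ with $t<i<n$. As $v_i>0$, we have $\sigma(v_i)=1$ and $\sigma(v'_i)=-1$. Therefore

$$
v'_{i+1}=-v_i-\varepsilon_{i+1}=-v_{i+1}.
$$

By induction $v'_n=-v_n$. ∎

The third lemma contains the upper bounds. Part (b) is Dudley's inequality, which we prove for completeness.

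**Lemma 1.3.** *Suppose $\mathcal A$ and $\mathcal B$ are classes of subsets of $[n]$, with $\mathcal A\sqcup\mathcal B=2^{[n]}$ and $V(\mathcal B)\le k$. Then $\emptyset\in\mathcal A$, and the following hold.*

(a) *If $R\subset[n]$ meets every nonempty member of $\mathcal A$, then $n\le k+|R|$.*

(b) *If $V(\mathcal A)\le1$, then $n\le 2k+1$.*

*Proof.* Writing $\emptyset$ as a union shows that $\emptyset\in\mathcal A$. If $A\cup B$ is disjoint from $R$, then $A=\emptyset$. So every subset of $[n]\setminus R$ belongs to $\mathcal B$, which proves (a).

If (b) fails, we may pass to traces and assume $n=2k+2$. Let $\mathcal A_i=\{A\in\mathcal A:i\in A\}$. Since $\emptyset\in\mathcal A$ and no pair is shattered, any two of the families $\mathcal A_i$ are nested or disjoint. Each nonempty $\mathcal A_i$ is therefore contained in a unique maximal one.

Group the points $i$ according to this maximal family, and let each point with $\mathcal A_i=\emptyset$ form a group by itself. From each group choose a representative whose family is largest. Every nonempty $A\in\mathcal A$ lies within one group and contains its representative. By (a) there are at least $n-k=k+2$ groups.

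List the groups and form the partial sums of their sizes. These are at least $k+2$ distinct numbers in $[2k+2]$. Two of them are congruent modulo $k+1$, and so differ by exactly $k+1$. Thus $[n]$ splits into two unions of groups, $K$ and $K'$, each of size $k+1$.

Choose $Y\subset K$ and $Y'\subset K'$ that $\mathcal B$ does not pick out from $K$ and $K'$, respectively. Write $Y\cup Y'=A\cup B$. The set $A$ misses $K$ or misses $K'$. Hence $B\cap K=Y$ or $B\cap K'=Y'$, a contradiction. ∎

*Proof of Theorem 1.1.* Let $n=2k+1$. If $|K|=k+1$, Lemma 1.1 provides $Y\subset K$ such that $X\cap K=Y$ forces $v_n(X)\ge1$. No member of $\mathcal B_k$ picks out this $Y$. Hence $V(\mathcal B_k)\le k$.

The map $X\mapsto(v_1,\dots,v_n)$ is a bijection onto the walks with steps $\pm1$, and half of these end below zero. So

$$
|\mathcal B_k|=2^{2k}=\binom{2k+1}{\le k},
$$

and Sauer's lemma gives $V(\mathcal B_k)=k$.

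If $X\notin\mathcal B_k$, then $v_n(X)>0$ because $n$ is odd. By Lemma 1.2, deleting one point of $X$ produces a member of $\mathcal B_k$. Let $\mathcal A$ consist of the empty set and the singletons. Then $V(\mathcal A)=1$ and $\mathcal A\sqcup\mathcal B_k=2^{[n]}$, so $S(1,k)\ge2k+1$. Lemma 1.3(b), applied to the traces on a shattered set, gives the reverse inequality. ∎

*Proof of Theorem 1.2.* Suppose that $\mathcal D\boxtimes\mathcal E$ shatters the $n$ points $(x_i,y_i)$, where $V(\mathcal E)\le k$. Put

$$
\mathcal A=\big\{\{i:x_i\notin D\}:D\in\mathcal D\big\},\qquad
\mathcal B=\big\{\{i:y_i\notin E\}:E\in\mathcal E\big\}.
$$

Then $\mathcal A\sqcup\mathcal B=2^{[n]}$, $V(\mathcal A)\le V(\mathcal D)$ and $V(\mathcal B)\le k$.

Let $R$ be a minimal set meeting every nonempty member of $\mathcal A$. By minimality, for each $i\in R$ some $A\in\mathcal A$ has $A\cap R=\{i\}$. Also $\emptyset\in\mathcal A$. So the points $x_i$, $i\in R$, are distinct and form a star for $\mathcal D$. Lemma 1.3(a) now gives $n\le k+s$. If $V(\mathcal D)=1$, Lemma 1.3(b) gives $n\le2k+1$ as well.

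It remains to prove the first inequality in (1.2). Let $r=\min(s,k+1)$ and $n=k+r$, so that $n\ge2r-1$. Divide $[n]$ into the cells

$$
C_l=\{2l-1,2l\}\quad(1\le l<r),\qquad C_r=\{2r-1,\dots,n\}.
$$

For $X\subset[n]$, let $X^*\subset[2r-1]$ agree with $X$ on $[2r-2]$, and let it contain $2r-1$ exactly when $C_r\subset X$. Define

$$
\mathcal B=\{X\subset[n]:X^*\in\mathcal B_{r-1}\}.
$$

We first check that $V(\mathcal B)\le k$. A set $K\subset[n]$ of size $k+1$ omits $r-1$ points. Then $K^*$ omits at most $r-1$ points of $[2r-1]$, so $|K^*|\ge r$. Take $Y\subset K^*$ from Lemma 1.1. Obtain $Y'\subset K$ from $Y$ by replacing the point $2r-1$, if present, by the whole cell $C_r$. If $X\cap K=Y'$, then $X^*\cap K^*=Y$, and hence $v_{2r-1}(X^*)\ge1$. Thus $\mathcal B$ does not pick out $Y'$ from $K$.

Next suppose $X\notin\mathcal B$. Apply Lemma 1.2 to $X^*$ and write $t=2l-2$. The lemma shows that $C_l\subset X$. It also shows that $B=X\setminus\{2l-1\}$ belongs to $\mathcal B$, since $B^*=X^*\setminus\{2l-1\}$. So every subset of $[n]$ has the form $B$ or $C_l\cup B$, with $B\in\mathcal B$.

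Finally, choose a star $\{z_1,\dots,z_r\}$ for $\mathcal D$. Let $D_0\in\mathcal D$ contain all its points, and let $D_l\in\mathcal D$ contain all but $z_l$. Let $\mathcal E=\{[n]\setminus B:B\in\mathcal B\}$, so that $V(\mathcal E)\le k$. Consider the $n$ points $(z_l,i)$ with $i\in C_l$ and $1\le l\le r$.

The product $D_0\times([n]\setminus B)$ omits exactly those with $i\in B$. The product $D_l\times([n]\setminus B)$ omits exactly those with $i\in C_l\cup B$. Hence the $n$ points are shattered by $\mathcal D\boxtimes\mathcal E$. ∎

*Proof of Corollary 1.2.* The lower bound $2V_1+1$ follows from Theorem 1.1, taking $\mathcal C_i=\{\emptyset\}$ for $i\ge3$.

For the lower bound $2V-m$, take $m$ disjoint blocks, the $i$th of size $2V_i-1$, and order them cyclically. Let $\mathcal C_i$ consist of the unions of a copy of a member of $\mathcal B_{V_i-1}$ in block $i$ with at most one point of block $i+1$. Then $V(\mathcal C_i)\le(V_i-1)+1$. In each block every subset is a member of the copy of $\mathcal B_{V_i-1}$ together with at most one further point. So $\mathcal C_1\sqcup\dots\sqcup\mathcal C_m$ shatters all $2V-m$ points.

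The upper bound uses the counting argument of [3, 12], with a finer estimate of the binomial sums. Suppose $n\ge2V$ points are shattered, and put $x=V/n\le1/2$. Write

$$
h(t)=t\log(1/t)+\phi(t),\qquad \phi(t)=-(1-t)\log(1-t).
$$

By Sauer's lemma,

$$
2^n\le\prod_i\binom{n}{\le V_i}\le\exp\Big(n\sum_i h(p_ix)\Big).
$$

The function $\phi$ increases on $[0,1/2]$, and $\phi(t)\le t$. Moreover $p_1\ge e^{-H}\ge1-H$. Therefore

$$
\log2\le x\log(1/x)+xH+\phi(x)+(1-p_1)x\le h(x)+2xH .
$$

Pinsker's inequality gives $\log2-h(x)\ge(1-2x)^2/2$. With $y=n/V$ we obtain $(y-2)^2\le4Hy$, and solving for $y$ yields the upper bound in (1.3). The last assertion follows because $V_1\ge Ve^{-H}$. ∎

*Proof of Corollary 1.1.* Theorem 1.2 gives everything except the last upper bound. For that, note that the counting argument just given applies equally to products, and that $H=O(k^{-1}\log k)$ for the pair of dimensions $(k,V(\mathcal D))$. ∎

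We close with three examples.

**Example 1.1.** For $k=1$, definition (1.5) gives $\mathcal B_1=\{\emptyset,\{1\},\{2\},\{2,3\}\}$. The other four subsets of $[3]$ are

$$
\emptyset\cup\{3\},\qquad \{2\}\cup\{1\},\qquad \{1\}\cup\{3\},\qquad \{2,3\}\cup\{1\}.
$$

The first case not covered by Proposition 1.1 is $S(1,4)=9$, witnessed by a class of 256 subsets of nine points.

**Example 1.2.** Let $\mathcal D$ be the class of boxes in $\mathbb R^p$ with sides parallel to the axes. Each point of a star must be the unique extreme point in one of the $2p$ coordinate directions, and the points $\pm e_1,\dots,\pm e_p$ form a star. So $s(\mathcal D)=2p$, and $M_{\mathcal D}(k)=k+2p$ for $k\ge2p-1$. In particular, products with intervals of the line raise the dimension by at most 2.

In contrast, every finite subset of a circle is a star for the arcs of that circle, and also for the half-planes. Both classes have dimension 3, and for both $M_{\mathcal D}(k)/k\to2$.

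**Example 1.3.** Suppose that a class fits every labeling of $n$ points with at most one error, in either direction. In other words, it is a binary code of covering radius at most one. The smallest possible VC dimension of such a class is exactly $\lfloor n/2\rfloor$.

Indeed, the traces on $[n]$ of $\mathcal B_{\lfloor n/2\rfloor}$ form such a class. If the dimension were smaller, two disjoint sets would each carry a missing pattern. A labeling extending both patterns would then force two errors.

Our results do not determine $S(j,k)$ when both $j$ and $k$ are at least 2. Nor do they settle the question of Example 1.3 for half-spaces. That question is a form of McMullen's problem, for which Larman [8] conjectured that some $2d+2$ points of $\mathbb R^d$ admit every labeling with at most one error.
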